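\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bl}{\boldsymbol\lambda}
\title{Noise thresholds for learning with an arbitrarily encoded quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Under Pauli memory noise with eigenvalues $\lambda_X,\lambda_Y,\lambda_Z$, Bell pairs lose their exponential advantage in learning Pauli channels at $\Sigma=\lambda_X^2+\lambda_Y^2+\lambda_Z^2=1$. For general encodings, an advantage had been excluded only when the noise breaks entanglement. Here we show that, for every memory channel, the Rényi-2 coherent information fixes the number of experiments up to a factor polynomial in the system size. For Markovian Pauli noise we prove that no encoding has an exponential advantage when $\Sigma+2\lambda_X\lambda_Y\lambda_Z\le1$. This raises the converse for depolarizing noise from $\eta\le1/3$ to $\eta\le1/2$, and shows that a memory can transmit entanglement without giving an exponential advantage. For the same class of noise we prove the conjecture that stabilizer codes of any size stop at $\Sigma=1$. For general encodings and general Pauli noise that threshold is false: cat-state probes with a random outer code keep an exponential advantage at $\Sigma<0.95$.
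\end{abstract}

\section*{Introduction}

An experimenter who can hold quantum data while an unknown process acts may need exponentially fewer experiments than one who cannot~\cite{huang,cchl}. Pauli channels are the standard example. Bell sampling learns their eigenvalues from polynomially many uses, and learning without memory takes exponentially many~\cite{czsj,tight}. Part of this advantage survives on noisy hardware~\cite{seif}, although noise limits it~\cite{cotler}.

Chen \emph{et al.}~\cite{v1} asked at what level of memory noise the advantage ends. They bounded it by a quantity $K$, the exponential of a Rényi-2 coherent information. For probes with a maximally mixed memory marginal they proved that there is no exponential advantage in the ball $\Sigma\le1$, and they conjectured the same for all probes. A revised version of their paper~\cite{v2} shows that Bell pairs have an advantage everywhere outside the ball, and that a lossy memory has one at any loss below one. It also reports a three-qubit probe, found by T.~Newton, with $K>1$ inside the ball. Copies of that probe give no advantage, however, and the revision describes the advantage by a smaller, measured quantity $K_{\rm c}$. It restricts the conjecture to stabilizer codes, and asks whether every memory that does not break entanglement gives an exponential advantage. Kang, Jeon and Oh~\cite{kang} exclude an advantage for states that obey the reduction criterion, but a qubit Pauli channel guarantees this only if it breaks entanglement.

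The obstacle is familiar from the quantum capacity. The memory may have any number of qubits, and a code can do better than its qubits used separately~\cite{dss}. A converse therefore needs a property of one memory qubit that survives tensor products.

Here we find such a property, a two-sided inequality between $4\times4$ matrices, and use it to answer the question of ref.~\cite{v2} in the negative. We also prove the stabilizer conjecture for all Markovian Pauli noise. In the other direction, we show that an outer code converts any excess of $K$ into an advantage, so that the ball is not the threshold for general protocols. Table~\ref{tab} compares the resulting boundaries with the earlier ones.

\begin{table}[h]
\centering
\begin{tabular}{llcccc}
\toprule
&&\multicolumn{2}{c}{No exponential advantage}&\multicolumn{2}{c}{Exponential advantage}\\
Noise $\bl$&Probes&Refs.~\cite{v1,v2}&Here&Refs.~\cite{v1,v2}&Here\\
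\midrule
$(\eta,\eta,\eta)$&all&$\eta\le1/3$&$\eta\le1/2$&$\eta>1/\sqrt3$&unchanged\\
$(\eta,\eta,\eta)$&stabilizer&$\eta\le1/3$&$\eta\le1/\sqrt3$&$\eta>1/\sqrt3$&unchanged\\
$(p,p,2p-1)$&all&$p\le1/2$&$p\le0.539$&$p>2/3$&$p\ge0.652$\\
\bottomrule
\end{tabular}
\caption{\textbf{Proved boundaries for memories of unlimited size.}}\label{tab}
\end{table}

\section*{Results}

\subsection*{Learning with a noisy quantum memory}

We use the task of ref.~\cite{v1}. Put $d=2^n$. A non-identity Pauli string $P$ on $n$ qubits and a sign $s$ are drawn uniformly, and the learner must find $P$ from uses of
\begin{equation}\label{eq:task}
\Lambda_{(P,s)}(\rho)=\frac{I+s\,\tr(P\rho)\,P}{d}.
\end{equation}
In one round the learner prepares a pure \emph{probe} $\psi$ of the system $R$ and a memory $A$. The system passes through $\Lambda_{(P,s)}$, the memory passes through a known finite-dimensional channel $\mathcal M$ with output $B$, and $RB$ is measured. Each round may depend on all earlier outcomes. Except in Theorem~\ref{thm:keep}, only classical data pass between rounds. Let $M_n(\mathcal M)$ be the least number of uses that finds $P$ with probability $0.9$.

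For $\rho=(\id\otimes\mathcal M)(\psi)$ define
\begin{equation}
K=\bigl\|\rho_B^{-1/4}\rho\,\rho_B^{-1/4}\bigr\|_2^2,\qquad \overline K=\tr\bigl[\rho^2\rho_B^{-1}\bigr]\ \ge K .
\end{equation}
Their logarithms are the sandwiched and the Petz Rényi-2 coherent information. Let $K_n(\mathcal M)$ be the supremum of $K$ over probes with $n$ system qubits. It lies between $1$ and $d$.

\begin{theorem}\label{thm:op}
There is an absolute constant $C$ such that, for every $n$ and every memory channel,
\[
\frac12\,\frac{2^n}{K_n(\mathcal M)}\ \le\ M_n(\mathcal M)\ \le\ Cn^6\,\frac{2^n}{K_n(\mathcal M)} .
\]
\end{theorem}

The lower bound is essentially that of ref.~\cite{v1}, and the upper bound is new. Its overhead does not depend on the size of the memory. The protocol does not send the optimal probe as it is. It first compresses the system side with a random linear map, and after storage it filters and decodes the memory. This is why the theorem is consistent with the finding~\cite{v2} that unmodified copies of a probe with $K>1$ can be useless.

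Now let $\mathcal M=\mathcal N^{\otimes m}$ with $m$ unrestricted. We say that $\mathcal N$ gives an \emph{exponential advantage} if, for some $\delta>0$, $2^{(1-\delta)n}$ uses suffice for all large $n$. Since $K$ is multiplicative on product probes, Theorem~\ref{thm:op} leaves two possibilities.
\begin{itemize}
\item Every probe, on any number of memory qubits, has $K\le1$. Then every protocol needs at least $2^{n-1}$ uses.
\item Some finite probe has $K>1$. Then there is an exponential advantage with $m=O(n)$.
\end{itemize}
For example, amplitude damping, which refs.~\cite{v1,v2} leave untreated, falls in the second case at every damping probability below one (Methods).

\subsection*{A converse for every encoding}

Let $\mathcal N_{\bl}$ be the qubit Pauli channel with eigenvalues $\bl=(\lambda_X,\lambda_Y,\lambda_Z)$. We call it \emph{Markovian} if it consists of independent $X$, $Y$ and $Z$ flips with probabilities $(1-a_X)/2$, $(1-a_Y)/2$ and $(1-a_Z)/2$, where each $a_\ell\in[0,1]$. Then
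\begin{equation}\label{eq:markov}
\lambda_X=a_Ya_Z,\qquad\lambda_Y=a_Xa_Z,\qquad\lambda_Z=a_Xa_Y .
\end{equation}
This is the noise produced by Pauli errors that occur at constant rates during storage. It includes depolarizing noise, dephasing, and biased noise $(t,t,\lambda_Z)$ with $t\ge0$ and $t^2\le\lambda_Z$.

\begin{theorem}\label{thm:conv}
Let $\mathcal N_{\bl}$ be Markovian, and suppose that
\begin{equation}\label{eq:cubic}
\lambda_X^2+\lambda_Y^2+\lambda_Z^2+2\lambda_X\lambda_Y\lambda_Z\le1 .
\end{equation}
Then $K\le\overline K\le1$ for every probe on any number of memory qubits, and every protocol needs at least $2^{n-1}$ uses. If \eqref{eq:cubic} fails, some probe has $\overline K>1$.
\end{theorem}

For depolarizing noise, \eqref{eq:cubic} reads $\eta\le1/2$. A memory with $1/3<\eta\le1/2$ thus transmits distillable entanglement but gives no exponential advantage. Close to complete dephasing the improvement is larger. For $\bl=(t,t,\lambda_Z)$ with $\lambda_Z<1$, entanglement breaking requires $t\le(1-\lambda_Z)/2$, whereas \eqref{eq:cubic} allows $t\le\sqrt{(1-\lambda_Z)/2}$. The last sentence of the theorem shows that \eqref{eq:cubic} is the exact threshold for $\overline K$.

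Because Theorem~\ref{thm:conv} controls the larger quantity $\overline K$, it extends to learners that never reset their memory, provided that the hidden eigenvalue is reduced to $1/2$.

\begin{theorem}\label{thm:keep}
Let $\mathcal N_{\bl}$ be Markovian and satisfy \eqref{eq:cubic}. Suppose that the learner may apply any channel to the system, the memory and a classical record between uses, and that all memory qubits undergo $\mathcal N_{\bl}$ during each use. Then finding $P$ from $\rho\mapsto\bigl(I+\frac12\tr(P\rho)P\bigr)/d$ with probability $0.9$ takes more than $2^n/4$ uses.
\end{theorem}

The same bound therefore holds for estimating all eigenvalues of a Pauli channel with error below $1/4$. For noiseless memories of bounded size, lower bounds without resets are known in state learning~\cite{tao}. Here the size is unbounded.

\subsection*{Stabilizer codes stop at $\Sigma=1$}

Put $\kappa=(1+\Sigma)/2$. The next theorem proves Conjecture~1 of ref.~\cite{v2} for Markovian noise. It was known for the five-qubit code, and for CSS codes with at most two generators of each type under independent bit and phase flips~\cite{v2}.

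\begin{theorem}\label{thm:stab}
Let $\mathcal N_{\bl}$ be Markovian. If the system is maximally entangled with the logical qubits of any $[[m,k]]$ stabilizer code, then $K\le\max\{1,\kappa\}^m$.
\end{theorem}

Protocols that use only such probes need at least $2^{n-1}$ uses when $\Sigma\le1$. Bell pairs have an exponential advantage when $\Sigma>1$~\cite{v2}. The threshold of this class is therefore exactly $\Sigma=1$, which is $\eta=1/\sqrt3$ for depolarizing noise.

\subsection*{An advantage inside the ball}

The two-Pauli channel applies $I$ with probability $p\ge1/2$, and $X$ and $Y$ with probability $(1-p)/2$ each. Its eigenvalues are $(p,p,2p-1)$, and it is not Markovian for $p<1$. It breaks entanglement at $p=1/2$ and leaves the ball at $p=2/3$. Its threshold is at neither point.

\begin{theorem}\label{thm:two}
For the two-Pauli channel:
\begin{itemize}
\item[(a)] if $p\le(1+\sqrt5)/6=0.539\ldots$, every protocol needs at least $2^{n-1}$ uses;
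\item[(b)] if $p\ge0.652$, there is an exponential advantage.
\end{itemize}
The advantage also holds for all Pauli channels in a neighbourhood of the point $p=0.652$, where $\Sigma<0.943$.
\end{theorem}

Part (b) refutes the proposal of ref.~\cite{v1} that no protocol has an exponential advantage in the ball. The inner code is a pair of six-qubit cat states, one of which is used only rarely. That $K$ can exceed one in the ball was first seen by Newton~\cite{v2}. We do not know his probe, and it may coincide with the three-qubit version of ours. The new point is that the excess can be used for learning.

\section*{Discussion}

Whether a noisy memory gives an exponential advantage in this task is decided by the sign of its regularized sandwiched Rényi-2 coherent information. For Pauli noise the resulting boundary is neither entanglement breaking nor, in general, the sphere $\Sigma=1$. Unannounced errors thus behave differently from loss, for which the advantage lasts as long as any entanglement is transmitted~\cite{v2}.

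We have not located the boundary exactly for unrestricted probes. For depolarizing noise it lies between $\eta=1/2$ and $\eta=1/\sqrt3$. An advantage in this interval would need probes that are not stabilizer codes, by Theorem~\ref{thm:stab}. A better converse would have to distinguish $K$ from $\overline K$, by Theorem~\ref{thm:conv}. The stabilizer conjecture remains open for non-Markovian Pauli noise, and so does the analogue of Theorem~\ref{thm:keep} for a hidden eigenvalue of modulus one. Our upper bounds count channel uses, and we make no claim about decoding time.

\section*{Methods}

\subsection*{Conventions}
Inverses are taken on supports, identity factors are omitted, and $c,C$ denote positive absolute constants. We use that $X\le d\,I\otimes X_B$ for every $X\ge0$ on $RB$, and that $K$ and $\overline K$ do not increase under channels on $B$~\cite{tomamichel}. The inequality $K\le\overline K$ is $\tr Z^2\le\tr Z^\dagger Z$ for $Z=\rho_B^{-1/2}\rho$. Put $\tau_P=\tr_R(P\rho)$. The expansion $\rho=d^{-1}\sum_PP\otimes\tau_P$ gives
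\begin{equation}\label{eq:sum}
\sum_{P\ne I}\bigl\|\rho_B^{-1/4}\tau_P\rho_B^{-1/4}\bigr\|_2^2=dK-1,\qquad
\sum_{P\ne I}\tr\bigl[\tau_P^2\rho_B^{-1}\bigr]=d\overline K-1 .
\end{equation}
The \emph{null} process uses the completely depolarizing channel in place of the hidden one. Its expectation is written $\E_0$.

\subsection*{Detection bound}
We recall the argument of ref.~\cite{v1}. The output of a round is $(I\otimes\rho_B+sP\otimes\tau_P)/d$. The outcome of round $t$ therefore has likelihood ratio $1+sy_t$ with respect to the null process, where $|y_t|\le1$ and $y_t$ depends on $P$. Suppose that all probes used have $K\le K_*$, where $1\le K_*\le d$. The quantum $\chi^2$ divergence $\|\omega^{-1/4}(\omega'-\omega)\omega^{-1/4}\|_2^2$ does not increase under measurements~\cite{temme}. With \eqref{eq:sum}, this gives
\[
\E_P\E_0\,y_t^2\le\frac{dK_*-1}{d^2-1}\le\frac{K_*}d .
\]
Averaged over $s$, the likelihood ratio of the whole record is at least $\prod_t(1-y_t^2)^{1/2}\ge1-\sum_ty_t^2$. Under the null process the guess is correct with probability at most $1/(d^2-1)\le1/3$. After $M$ uses the true error probability is thus at least $2/3-MK_*/d$. Success with probability $0.9$ forces $M\ge d/(2K_*)$.

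\subsection*{Achievability}
We prove the upper bound of Theorem~\ref{thm:op}. The tools are spectral binning~\cite{hayashi}, random coding by decoupling~\cite{klesse,hhwy}, and the random Clifford operation of ref.~\cite{v2}. Write $\Phi$ for the maximally entangled state of dimension $D$.

\begin{lemma}\label{lem:code}
Let $\theta\ge0$ be a nonzero operator on $RB$ of rank at most $r$. Let $G$ be a $D\times d$ matrix with independent entries uniform on $\{\pm1,\pm i\}/\sqrt D$. There are channels $\mathcal R_G$ from $B$ to $\mathbb C^D$ such that
\[
\E_G\tr\bigl[\Phi\,(\id\otimes\mathcal R_G)(G\theta G^\dagger)\bigr]\ge\frac{(\tr\theta)^3}{r\,(D\tr\theta_B^2+\tr\theta^2)} .
\]
\end{lemma}

\begin{proof}
Purify $\theta'=G\theta G^\dagger$ with $\mathbb C^r$. The marginal on $\mathbb C^D\otimes\mathbb C^r$ has the same nonzero spectrum as $\theta'_B$. Compare it with $I/(Dr)$, which is purified by $\Phi$ together with a maximally entangled state of dimension $r$. By Uhlmann's theorem and Hölder's inequality, some channel on $B$ achieves an overlap with $\Phi$ of at least
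\[
\frac{(\tr\sqrt{\theta'_B})^2}{Dr}\ge\frac{(\tr\theta')^3}{Dr\,\tr\theta_B'^2}.
\]
The matrix $G^\dagger G$ has unit diagonal. Its off-diagonal entries have mean zero and variance $1/D$, and are uncorrelated. Hence $\E\tr\theta'=\tr\theta$ and $\E\tr\theta_B'^2\le\tr\theta_B^2+\tr\theta^2/D$. The claim follows because $x^3/y$ is jointly convex.
\end{proof}

Fix a probe $\psi$ with $K\ge C_0n^5$, where $C_0$ is a sufficiently large constant. Smaller values of $K$ are treated at the end.

\emph{Step 1: binning the memory marginal.} Let $q_j=2^{-j}$, and let $\Pi_j$ be the spectral projector of $\rho_B$ for $(q_j,2q_j]$. Put $\rho_j=\Pi_j\rho\Pi_j$ and $A_j=\rho^{1/2}\Pi_j\rho^{1/2}$. These two operators have the same nonzero spectrum, which is bounded by $2dq_j$, and $\sum_j\tr\rho_j=1$. We have
\[
K\le\sum_{j,l}\frac{\tr A_jA_l}{\sqrt{q_jq_l}} .
\]
For $l\ge j$ the summand is at most $2d\,2^{-(l-j)/2}\tr\rho_j$. The terms with $|j-l|\ge L:=2n+10$ therefore add up to less than $1/2$. Each remaining term is at most $\frac12(\tr\rho_j^2/q_j+\tr\rho_l^2/q_l)$. It follows that
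\begin{equation}\label{eq:step1}
\sum_j\frac{\tr\rho_j^2}{q_j}\ge\frac K{4L}.
\end{equation}

\emph{Step 2: binning the joint state.} Eigenvalues of $\rho_j$ up to $4q_j$ contribute at most $4$ to \eqref{eq:step1} in total. The others lie in the intervals $(\mu q_j,2\mu q_j]$ with $\mu\in\{4,8,\dots,d\}$. For one such $\mu$, common to all $j$, the spectral projectors $Q_j$ of $\rho_j$ for these intervals have ranks $r_j$ with
\begin{equation}\label{eq:step2}
\sum_j\mu^2q_jr_j\ge cK/n^2 .
\end{equation}

Let $T_j=\tr_RQ_j$. From $\mu q_jQ_j\le\rho_j$ we get $T_j\le\Pi_j/2$. Since $T_j$ has trace $r_j$ and rank at most $dr_j$, its eigenvalues above $1/(2d)$ carry at least half of its trace. There is therefore a common $D=2^k\in\{2,4,\dots,d\}$ with the following property. The spectral projectors $\Pi'_j\le\Pi_j$ of $T_j$ for $(1/(2D),1/D]$ satisfy
\begin{equation}\label{eq:step3}
\sum_jq_jt_j\ge\frac1{2n}\sum_jq_jr_j,\qquad t_j=\tr\Pi'_jT_j .
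\end{equation}
Put $\theta_j=\Pi'_jQ_j\Pi'_j$ and $\pi_j=\tr\Pi'_j\rho_B$, and discard the indices with $t_j=0$. Then $\theta_j$ has trace $t_j$ and rank at most $r_j$, and
\begin{equation}\label{eq:props}
\Pi'_j\rho\Pi'_j\ge\mu q_j\theta_j,\qquad\theta_j\le I,\qquad(\theta_j)_B\le I/D,\qquad\pi_j\le4Dq_jt_j .
\end{equation}
The last inequality uses $\operatorname{rank}\Pi'_j\le2Dt_j$.

\emph{Step 3: the outer code.} The learner draws $G$ from the distribution of Lemma~\ref{lem:code}, reweighted by $\|G\psi\|^2$. This is a probability distribution because $\E\,G^\dagger G=I$. The learner prepares $G\psi/\|G\psi\|$, with $\mathbb C^D$ as the first $k$ system qubits. After storage the memory is measured with the orthogonal projectors $\Pi'_j$, and the round is discarded if none of them occurs. On outcome $j$ the learner applies the decoder of Lemma~\ref{lem:code} for $\theta_j$. All operations on $B$ commute with the hidden channel, so we may regard them as acting first.

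Averaged over $G$, outc0me $j$ leaves an operator $\xi_j$ on $\mathbb C^D\otimes\mathbb C^D$ of trace $\pi_j$. By \eqref{eq:props} and Lemma~\ref{lem:code}, its overlap $w_j=\tr\Phi\xi_j$ is at least $\mu q_jt_j^2/(2r_j)$. Hölder's inequality, \eqref{eq:step3} and \eqref{eq:step2} now give
\begin{equation}\label{eq:gain}
\sum_j\frac{Dw_j^2}{\pi_j}\ge\frac{\mu^2}{16}\sum_j\frac{q_jt_j^3}{r_j^2}
\ge\frac{\mu^2}{16}\,\frac{(\sum_jq_jt_j)^3}{(\sum_jq_jr_j)^2}\ge\frac{cK}{n^5}.
\end{equation}

Next the learner applies a random $k$-qubit Clifford $U$ to the probe and $\bar U$ to the decoded memory. The Clifford group is a unitary 2-design, so $\xi_j$ becomes $\pi_j[f_j\Phi+(1-f_j)I/D^2]$. Here $|f_j|\le1$ and $w_j/\pi_j=f_j(1-D^{-2})+D^{-2}$. Thus $(w_j/\pi_j)^2\le2f_j^2+2D^{-4}$, and for large $C_0$ equation \eqref{eq:gain} yields
\begin{equation}\label{eq:f}
D\sum_j\pi_jf_j^2\ge cK/n^5 .
\end{equation}

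\emph{Step 4: identification.} The other $n-k$ system qubits are prepared in $|0\rangle$. A fresh random $n$-qubit Clifford is applied before the hidden channel and undone after it. This replaces $P$ by a uniformly random non-identity string $P_1\otimes P_2$, with $P_1$ on the first $k$ qubits. The learner measures these qubits and the decoded memory in the Bell basis, and the rest in the computational basis.

For each candidate $P$ define a statistic $y_P$. It is zero if the round was discarded or if $P_2$ is not diagonal. Otherwise it is the observed eigenvalue of $P_1\otimes P_1^{\mathsf T}\otimes P_2$, multiplied by $f_j$ if $P_1\ne I$. In a retained round the null outcomes are uniform, and the likelihood ratio under $(P,s)$ is $1+sy_P$. Different candidates give orthogonal characters of the outcome. Under the true pair $(P,s)$ we therefore have, for every candidate $P'$,
\[
\E\,y_{P'}=s\,g\,\delta_{PP'},\qquad\E\,y_{P'}^2=g,\qquad
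g\ge\frac{(D^2-1)\,d/D}{d^2-1}\sum_j\pi_jf_j^2\ge\frac{cK}{n^5d},
\]
where the last step uses \eqref{eq:f}. By Bernstein's inequality and a union bound, after $Cn/g$ rounds all empirical means are within $g/3$ of their expectations with probability $0.9$. The largest mean in absolute value then identifies $P$.

If $K<C_0n^5$, run Step~4 alone with $k=0$. Then $g=1/(d+1)$, and $O(nd)\le O(n^6d/K)$ rounds suffice. This proves Theorem~\ref{thm:op}.\hfill$\square$

\subsection*{A one-qubit condition for all encodings}
Label the one-qubit Paulis by $a\in\mathbb F_2^2$, with $\lambda_0=1$. Below, $\{i,j,l\}=\{X,Y,Z\}$. Let $V$ be the $3\times3$ matrix with $V_{ii}=1-\lambda_i^2$ and $V_{ij}=\lambda_l-\lambda_i\lambda_j$.

\begin{lemma}\label{lem:cert}
Suppose that a real symmetric $3\times3$ matrix $\Delta$ satisfies $-V\le\Delta\le V$, and that the matrix $Q$ with
\[
Q_{ii}=\Delta_{ii},\qquad Q_{ij}=-\Delta_{ij}-2\lambda_i\lambda_j
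\]
is positive semidefinite. Then $\overline K\le1$ for every probe of $\mathcal N_{\bl}^{\otimes m}$, for all $m$ and $n$.
\end{lemma}

The proof uses a tensorization of two-sided operator inequalities, as in the additivity of the $\kappa$-entanglement~\cite{wangwilde}. Other tensorizing comparisons of $\chi^2$ divergences are studied in ref.~\cite{hirche}.

\begin{proof}
Let $\lambda=(1,\lambda_X,\lambda_Y,\lambda_Z)^{\mathsf T}$, and let $\chi(a,b)=\pm1$ be defined by $\sigma_a\sigma_b=\chi(a,b)\sigma_b\sigma_a$. Consider the $4\times4$ matrices
\[
\Gamma_{ab}=\lambda_{a+b},\qquad\Theta=\lambda\lambda^{\mathsf T}+(0\oplus Q),\qquad\Xi_{ab}=\chi(a,b)\,\Theta_{ab}.
\]
Then $\Gamma=\lambda\lambda^{\mathsf T}+(0\oplus V)$ and $\Xi=\lambda\lambda^{\mathsf T}+(0\oplus\Delta)$. The hypotheses give
\begin{equation}\label{eq:two}
\Theta\ge\lambda\lambda^{\mathsf T},\qquad-\Gamma\le\Xi\le\Gamma .
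\end{equation}
Both relations pass to tensor products. For the second this follows from
\[
2(\Gamma\otimes\Gamma'\pm\Xi\otimes\Xi')=(\Gamma+\Xi)\otimes(\Gamma'\pm\Xi')+(\Gamma-\Xi)\otimes(\Gamma'\mp\Xi').
\]
From now on $a,b$ label $m$-qubit Pauli strings, and $\lambda,\chi,\Gamma,\Theta,\Xi$ denote the $m$-fold products.

Let $H=\sum_aH_a\otimes\sigma_a$ be any operator on $RB$, and put $v_a=(H_a\otimes\sigma_a)|\psi\rangle$. Then $\tr H\rho=\langle\psi|\sum_a\lambda_av_a\rangle$. The Cauchy--Schwarz inequality and the first relation in \eqref{eq:two} give
\begin{equation}\label{eq:cs}
|\tr H\rho|^2\le\sum_{a,b}\Theta_{ab}\langle v_a|v_b\rangle
=\sum_{a,b}\Xi_{ab}\,\langle\psi|H_a^\dagger H_b\otimes\sigma_b\sigma_a|\psi\rangle .
\end{equation}

Introduce copies $R',R''$ of $R$, and write $|X\rangle\!\rangle=\sum_{x,y}X_{xy}|x\rangle_{R'}|y\rangle_{R''}$. Define
\[
u_a=|H_a^\dagger\rangle\!\rangle\otimes\sigma_a|\psi\rangle ,
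\]
and let $F$ swap $R$ and $R'$. Since $\tr_{R''}|H_a^\dagger\rangle\!\rangle\langle\!\langle H_b^\dagger|=H_a^\dagger H_b$, we have
\[
\langle u_b|F|u_a\rangle=\langle\psi|H_a^\dagger H_b\otimes\sigma_b\sigma_a|\psi\rangle,\qquad
\langle u_b|u_a\rangle=\tr(H_bH_a^\dagger)\,\langle\psi|\sigma_b\sigma_a|\psi\rangle .
\]
The right side of \eqref{eq:cs} is thus the expectation of $\Xi\otimes F$ in the vector $\sum_a|a\rangle\otimes u_a$. The eigenvalues of $F$ are $\pm1$, so the second relation in \eqref{eq:two} gives $\Xi\otimes F\le\Gamma\otimes I$. Using $\lambda_{a+b}\langle\psi|\sigma_b\sigma_a|\psi\rangle=\tr(\rho_B\sigma_b\sigma_a)$, we obtain
\[
|\tr H\rho|^2\le\sum_{a,b}\tr(H_bH_a^\dagger)\tr(\rho_B\sigma_b\sigma_a)=\tr\bigl[\rho_BHH^\dagger\bigr].
\]
The choice $H=\rho_B^{-1}\rho$ turns this into $\overline K^{\,2}\le\overline K$.
\end{proof}

\subsection*{Markovian noise}
We prove the first part of Theorem~\ref{thm:conv}. Raising the parameters $a_\ell$ in \eqref{eq:markov} gives a Markovian channel from which the original one is obtained by adding noise. By data processing we may therefore assume equality in \eqref{eq:cubic}.

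Put $w_i=(1-\lambda_i^2)^{1/2}$. Equality in \eqref{eq:cubic} is equivalent to $\lambda_l+\lambda_i\lambda_j=w_iw_j$. In Lemma~\ref{lem:cert} take $\Delta_{ii}=0$ and $\Delta_{ij}=-2\lambda_i\lambda_j$, so that $Q=0$. Then
\[
V-\Delta=ww^{\mathsf T}\ge0 .
\]
If some $\lambda_i=1$, the other two eigenvalues vanish, $\Delta=0$, and we are done.

Otherwise write $\lambda_i=\cos\vartheta_i$ with $\vartheta_i\in(0,\pi/2]$. The relation above says that $\cos\vartheta_l=-\cos(\vartheta_i+\vartheta_j)$, so the three angles add up to $\pi$. Hence the numbers
\[
\nu_l=\cot\vartheta_i\cot\vartheta_j=\frac{\lambda_i\lambda_j}{\lambda_l+\lambda_i\lambda_j}
\]
add up to one. Equation \eqref{eq:markov} implies $\lambda_l\ge\lambda_i\lambda_j$, so $\nu_l\le1/2$. The matrix $V+\Delta$ has diagonal entries $w_i^2$ and off-diagonal entries $w_iw_j(1-4\nu_l)$. Let $w^{(l)}$ be $w$ with the sign of entry $l$ reversed. Comparing entries gives
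\[
V+\Delta=\sum_l(1-2\nu_l)\,w^{(l)}w^{(l)\mathsf T}\ge0 .
\]
Lemma~\ref{lem:cert} applies, and the detection bound gives the number of uses.\hfill$\square$

\subsection*{Nearly pure probes}
Perturbations of a pure input are a known source of coherent information~\cite{siddhu}. For unit vectors $\alpha,\beta$ of the memory, consider the probe $\sqrt{1-\epsilon}\,|0\rangle|\alpha\rangle+\sqrt\epsilon\,|1\rangle|\beta\rangle$. Put $\sigma=\mathcal M(|\alpha\rangle\langle\alpha|)$ and $J=\mathcal M(|\beta\rangle\langle\alpha|)$. Both $K$ and $\overline K$ are sums of non-negative terms, one for each of the four blocks of $\rho$. The Cauchy--Schwarz inequality gives $\|\rho_B^{-1/4}\sigma\rho_B^{-1/4}\|_2\ge\tr\sigma=1$. Therefore
\begin{align}
K&\ge(1-\epsilon)^2+2\epsilon(1-\epsilon)\bigl\|\rho_B^{-1/4}J\rho_B^{-1/4}\bigr\|_2^2,\label{eq:nearK}\\
\overline K&\ge(1-\epsilon)^2+\epsilon(1-\epsilon)\tr\bigl[\rho_B^{-1}JJ^\dagger\bigr].\label{eq:nearP}
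\end{align}

\emph{Sharpness in Theorem~\ref{thm:conv}.} The identity channel has $\overline K>1$ on a Bell pair. For any other channel, relabel the axes so that $\lambda_Z<1$, and take $\alpha=|0^m\rangle$ and $\beta=|1^m\rangle$. As $\epsilon\to0$, the trace in \eqref{eq:nearP} tends to $\zeta^m$, where
\[
\zeta=\frac{(\lambda_X+\lambda_Y)^2}{2(1-\lambda_Z)}+\frac{(\lambda_X-\lambda_Y)^2}{2(1+\lambda_Z)}
=\frac{\lambda_X^2+\lambda_Y^2+2\lambda_X\lambda_Y\lambda_Z}{1-\lambda_Z^2}.
\]
If \eqref{eq:cubic} fails, then $\zeta>1$. Choosing $m$ with $\zeta^m>2$, and then $\epsilon$ small, gives $\overline K>1$.

\emph{Amplitude damping.} With survival probability $T>0$, take $\alpha=|0\rangle$ and $\beta=|1\rangle$. Then $\rho_B=\mathrm{diag}(1-T\epsilon,T\epsilon)$ and $J=\sqrt T\,|1\rangle\langle0|$. Equation \eqref{eq:nearK} gives $K\ge1+2\sqrt{T\epsilon}-O(\epsilon)$, which exceeds one for small $\epsilon$.

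\subsection*{Quantum data kept between uses}
We prove Theorem~\ref{thm:keep}. Include the classical record in $B$. In the null process, let $\rho_t$ be the state of $RB$ after the memory noise of use $t$ and before the depolarizing channel acts on $R$. Let $\sigma_t$ be its marginal on $B$. For a fixed $P$ put
\[
\tau_t=\tr_R(P\rho_t),\qquad\gamma_t=\tr[\tau_t^2\sigma_t^{-1}],\qquad\gamma=\sum_{t=1}^M\gamma_t .
\]
The state $\rho_t$ is a mixture of noisy probes and does not depend on $P$. For a mixture whose label is stored in $B$, $\overline K$ is the average of its values on the components, and forgetting the label cannot increase it. Theorem~\ref{thm:conv} and \eqref{eq:sum} therefore give $\E_P\gamma\le M/(d+1)$.

Let $E_t$ be the final effect ``the guess is $P$'', evolved backwards under the true process to just after use $t$. Put
\[
A_t=\tr_RE_t/d,\qquad C_t=\tr_R(PE_t)/d,\qquad c_t^2=\tr\sigma_tC_t^2 .
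\]
Then $\|A_t\|\le1$, and evolving $E_t$ back through the hidden channel gives $E_t'=A_t+\frac12P\otimes C_t$. Let $e_t$ and $h_t$ be the null expectations of $E_t$ and $E_t^2$, taken in the state $(I/d)\otimes\sigma_t$, or in the initial state if $t=0$. The probability of guessing $P$ is $e_0$ in the true process and $e_M$ in the null process. We have
\[
e_{t-1}=\tr\rho_tE_t'=e_t+\tfrac12\tr\tau_tC_t .
\]

Pauli orthogonality gives $h_t\ge\tr\sigma_tA_t^2+c_t^2$. The Kadison--Schwarz inequality for the learner's channel, followed by the memory noise, gives
\[
h_{t-1}\le\tr\rho_tE_t'^2=\tr\sigma_tA_t^2+\tfrac14c_t^2+\mathrm{Re}\tr(\tau_tA_tC_t).
\]
For any contraction $X$ we have $|\tr\tau_tXC_t|\le\|\sigma_t^{-1/2}\tau_t\|_2\|C_t\sigma_t^{1/2}\|_2=\sqrt{\gamma_t}\,c_t$. Hence
\[
\tfrac34c_t^2\le h_t-h_{t-1}+\sqrt{\gamma_t}\,c_t .
\]
Sum over $t$ and put $x^2=\sum_tc_t^2$. Since $0\le h_t\le1$, we get $\frac34x^2\le1+\sqrt\gamma\,x$, so $x\le\frac43\sqrt\gamma+2/\sqrt3$. Consequently
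\[
e_0-e_M\le\tfrac12\sqrt\gamma\,x\le\tfrac23\gamma+\sqrt{\gamma/3}.
\]
Now average over $P$, using $\E_Pe_M\le1/3$. If $M\le d/4$, the success probability is at most $\frac13+\frac16+\frac1{\sqrt{12}}<0.9$.\hfill$\square$

\subsection*{Stabilizer-code memories}
Let $\mathcal S\subseteq\mathcal T\subseteq\mathbb F_2^{2m}$ be the stabilizer and the normalizer of the code, modulo phases. Let $p$ be the distribution of the physical Pauli error $e$. Ref.~\cite{v1} shows that $K$ is $2^k$ times the conditional collision probability of the logical class given the syndrome, that is,
\begin{equation}\label{eq:stabK}
K=2^k\,\E_e\,\frac{p(e+\mathcal S)}{p(e+\mathcal T)} .
\end{equation}
We bound this average of ratios by a ratio of averages.

\begin{lemma}\label{lem:perc}
Let $x,x'\in\mathbb F_2^r$ be independent and identically distributed, with independent bits of bias $\E(-1)^{x_i}=a_i$. Call their law $\mathsf P$. For all subspaces $U\subseteq W$,
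\[
\E_x\frac{\mathsf P(x+U)}{\mathsf P(x+W)}\le\frac{\Pr[x+x'\in U]}{\Pr[x+x'\in W]} .
\]
\end{lemma}

The proof combines the information-percolation comparison~\cite{pw,abbe} with Harris's inequality~\cite{harris}. The same tools appear in work on the ordering of Rényi coherent informations of stabilizer codes~\cite{vijay}.

\begin{proof}
Let $z$ be uniform in $W$, and suppose that $z+x$ is observed. The left side equals $\E\sum_L\Pr[z\in L\mid\text{observations}]^2$, where $L$ runs over the cosets of $U$ in $W$. One coordinate at a time, replace the noisy bit $z_i+x_i$ by an observation that reveals $z_i$ with probability $a_i^2$ and is otherwise erased.

This cannot decrease the sum. To see it, condition on the other observations. Let $b$ be the conditional mean of $(-1)^{z_i}$, and $v$ its conditional covariance with the indicator of $z\in L$. If $|b|=1$, neither observation has any effect. Otherwise the noisy bit raises the expected squared posterior by $a_i^2v^2/(1-a_i^2b^2)$. The erasure observation raises it by $a_i^2v^2/(1-b^2)$, which is at least as large.

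Let $\omega$ be the random set of revealed coordinates. Let $U_\omega$ and $W_\omega$ be the subspaces of $U$ and $W$ that vanish on $\omega$. We have shown that the left side is at most $\E\,|U_\omega|/|W_\omega|$. The ratio $|U_\omega|/|W_\omega|$ is non-decreasing in $\omega$, because its inverse is the size of the image of $W_\omega$ in $W/U$. The quantity $2^{|\omega|}|W_\omega|$ is also non-decreasing, because one more coordinate at most halves $W_\omega$. Harris's inequality states that non-decreasing functions of independent bits have non-negative covariance. Hence
\[
\E\frac{|U_\omega|}{|W_\omega|}\le\frac{\E\,2^{|\omega|}|U_\omega|}{\E\,2^{|\omega|}|W_\omega|}.
\]
Finally,
\[
\E\,2^{|\omega|}|U_\omega|=\sum_{z\in U}\prod_i\bigl(1+a_i^2(-1)^{z_i}\bigr)=2^r\Pr[x+x'\in U],
\]
and the same identity holds for $W$.
\end{proof}

For Markovian noise, the error $e$ is a linear image of $3m$ independent bits. Apply Lemma~\ref{lem:perc} to the preimages of $\mathcal S$ and $\mathcal T$. With $\tilde p=p*p$, equation \eqref{eq:stabK} gives $K\le2^k\tilde p(\mathcal S)/\tilde p(\mathcal T)$. Averaging the characters defined by $\mathcal S$ gives $\tilde p(\mathcal T)=2^{k-m}\sum_{a\in\mathcal S}\lambda_a^2$. Therefore
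\begin{equation}\label{eq:ann}
K\le\frac{\sum_{a\in\mathcal S}2^m\tilde p(a)}{\sum_{a\in\mathcal S}\lambda_a^2}.
\end{equation}

On one qubit, $2\tilde p(0)=\kappa$ and $2\tilde p(\ell)=\lambda_\ell^2+1-\kappa$ for $\ell=X,Y,Z$. If $\kappa\ge1$, then $2\tilde p(a)\le\kappa\lambda_a^2$ for all four letters, and \eqref{eq:ann} gives $K\le\kappa^m$. If $\kappa<1$, raise the parameters $a_\ell$ until $\kappa=1$ and use data processing. This proves Theorem~\ref{thm:stab}.\hfill$\square$

\subsection*{The two-Pauli channel}
Put $q=1-p$ and $z=2p-1$.

\emph{Part (a).} With $u=(1,-1,0)^{\mathsf T}$ and $v=(1,1,2)^{\mathsf T}$, we have $V=q\,uu^{\mathsf T}+pq\,vv^{\mathsf T}$. Take $\Delta=q\,uu^{\mathsf T}+pz\,vv^{\mathsf T}$. Then $0\le\Delta\le V$ for $1/2\le p\le2/3$. The matrix $Q$ of Lemma~\ref{lem:cert} has the eigenvector $u$, with eigenvalue $2pz+2p^2>0$. On the orthogonal complement it is
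\[
\begin{pmatrix}2(1-p-p^2)&-4\sqrt2\,pz\\-4\sqrt2\,pz&4pz\end{pmatrix}.
\]
This matrix is positive semidefinite when $1-p-p^2\ge4pz$, that is, when $p\le(1+\sqrt5)/6$. Lemma~\ref{lem:cert} and the detection bound give part (a).

\emph{Part (b).} In \eqref{eq:nearK} take $\alpha,\beta=(|0^m\rangle\pm|1^m\rangle)/\sqrt2$. The channel flips computational basis states with probability $q$, and multiplies $|0\rangle\langle1|$ by $p$. Write $u_x=p^{m-|x|}q^{|x|}$, and let $\bar x$ be the complement of $x$. Then
\begin{align*}
\sigma&=\tfrac12\sum_x(u_x+u_{\bar x})|x\rangle\langle x|+\tfrac12p^m\bigl(|0^m\rangle\langle1^m|+|1^m\rangle\langle0^m|\bigr),\\
J&=\tfrac12\sum_x(u_x-u_{\bar x})|x\rangle\langle x|+\tfrac12p^m\bigl(|0^m\rangle\langle1^m|-|1^m\rangle\langle0^m|\bigr).
\end{align*}
The vectors $\alpha$ and $\beta$ are eigenvectors of $\sigma$, with eigenvalues $p^m+q^m/2$ and $q^m/2$. On their span, $J=(p^m-q^m/2)|\beta\rangle\langle\alpha|-(q^m/2)|\alpha\rangle\langle\beta|$. On its complement both operators are diagonal. Since $\sigma>0$, equation \eqref{eq:nearK} gives $K\ge1+2\epsilon(g_m-1)+o(\epsilon)$, where
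\begin{equation}\label{eq:cat}
g_m=\frac{p^{2m}+(p^m-q^m)^2}{\sqrt{q^m(2p^m+q^m)}}
+\frac12\sum_{j=1}^{m-1}\binom mj\frac{(p^{m-j}q^j-p^jq^{m-j})^2}{p^{m-j}q^j+p^jq^{m-j}} .
\end{equation}

On the sphere, at $p=2/3$, three qubits already give $g_3=113/(27\sqrt{17})+2/27>1.08$. At $p=0.652$ and $m=6$, the first term of \eqref{eq:cat} exceeds $0.694$. The terms $j=1,5$ together exceed $0.192$, and the terms $j=2,4$ together exceed $0.130$. Hence $g_6>1.016$, and $K>1$ for a small fixed $\epsilon$. Theorem~\ref{thm:op}, applied to tensor powers of this probe, gives an exponential advantage.

For this fixed probe, $K$ is continuous in $\bl$ because $\rho_B>0$. The advantage therefore holds in a neighbourhood. Finally, the channel at $p=0.652$ is a mixture of the channel at any larger $p$ and the entanglement-breaking channel at $p=1/2$. The latter can be simulated with the classical record. A memory with larger $p$ can thus simulate the one at $p=0.652$, which completes the proof of Theorem~\ref{thm:two}.\hfill$\square$

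\end{document}
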